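# A dichotomy for positive semidefinite matrices with congruence and submatrix constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the equations $X_i^TAX_i=B_i$ $(i=1,\dots,k)$ have a common real positive semidefinite, or positive definite, solution. A prescribed principal submatrix counts as one equation. For $k\le3$ we give a one-parameter eigenvalue criterion, which for rational data can be decided exactly in polynomial time. For $k=4$ both questions are polynomial-time equivalent to general semidefinite feasibility, even if all four constraints prescribe principal submatrices. We then classify all fixed patterns of prescribed blocks, with prescribed diagonal blocks and arbitrary block sizes. Semidefinite completion is decidable in polynomial time if the pattern is a clique sum of patterns with at most two unspecified blocks on disjoint index sets. For every other pattern it is equivalent to general semidefinite feasibility, and unsolvable data can be doubly exponentially close to solvable data.

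*MSC:* 15A24; 15A83; 65F18; 90C22

*Keywords:* Positive semidefinite matrix; Submatrix constraint; Matrix completion; Semidefinite feasibility; Model updating

## 1. Introduction

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with the trace inner product. The symbols $A\succeq0$ and $A\succ0$ mean that $A$ is positive semidefinite and positive definite, and $\lambda_{\min}(A)$ is its smallest eigenvalue. A symmetric matrix is identified with its quadratic form, so it can be restricted to a subspace. The range of $X$ is $\mathcal R(X)$. Euclidean spaces are finite-dimensional, with norm $|\cdot|$, and all projections are orthogonal. Statements about running time and size refer to rational data in the bit model.

In finite element model updating, a measured modal matrix $X$ imposes an orthogonality condition $X^TAX=B$ on the mass or stiffness matrix $A$. Yuan and Dai [23] added the requirement that a trusted leading principal submatrix $A([1,r])=A_0$ be kept. They found all symmetric solutions, and the one nearest to a given matrix. Such a solution need not be definite, as a mass matrix must be. There may also be several tests and several trusted substructures. Since the submatrix constraint is the equation $X_1^TAX_1=A_0$ with $X_1=[I_r,0]^T$, we are led to the following questions.

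**Problem I.** Given nonzero $X_i\in\mathbb R^{n\times p_i}$ and $B_i\in\mathbb S^{p_i}$, decide whether there is $A\succeq0$ (in the definite version, $A\succ0$) with
$$X_i^TAX_i=B_i,\qquad i=1,\dots,k. \tag{1}$$

**Problem II.** Let $G=(V,E)$ be a graph. Given a symmetric block matrix $C=[C_{uv}]_{u,v\in V}$ with arbitrary block sizes, zero included, decide whether there is $A\succeq0$ with
$$A_{uv}=C_{uv}\quad\text{whenever }u=v\text{ or }uv\in E. \tag{2}$$

The *margin* $\mu$ of either problem is the supremum of $\lambda_{\min}(A)$ over the symmetric solutions. Thus $\max(0,-\mu)$ is the spectral-norm distance between the solution set and the semidefinite cone.

Both problems are special cases of *semidefinite feasibility* (SDF): given symmetric $F_0,\dots,F_q$, decide whether $F_0+\sum y_iF_i\succeq0$ for some real $y$. No polynomial-time algorithm is known for this exact question [17,18,20]. We determine when Problems I and II become as hard as SDF.

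Call a graph *basic* if its vertices can be split into possibly empty sets $V_0,\dots,V_4$ so that the non-edges are exactly the pairs in $V_1\times V_2$ and $V_3\times V_4$. Call it *tame* if it is obtained from basic graphs by clique sums, that is, by gluing along possibly empty cliques. Our results are these.

- For $k\le3$, and for tame $G$, the margin is given by eigenvalue problems depending on one real parameter. Its sign can be found in polynomial time (Theorems 1 and 2).
- For every fixed $G$ that is not tame, Problem II is polynomial-time equivalent to SDF (Theorem 3). So are both versions of Problem I for every fixed $k\ge4$ (Theorem 4).
- The two cases differ whatever the complexity of SDF turns out to be. A nonzero margin is at worst exponentially small in the first case, and it can be doubly exponentially small in the second.

Semidefinite solutions of one or two equations (1) are treated in [6,11,24]. Completion is understood for chordal patterns [9] and for cycles with scalar entries [2]. Laurent [12] proved that it is polynomial when a bounded number of added entries makes the pattern chordal. The extreme rays of the dual cone were studied in [1,13,14]. In particular, McCullough [14] and Laurent [13] investigated the patterns whose extreme rays have rank at most two. The rank-two splitting in Section 3 and the graph decomposition in Lemma 4 belong to that circle of ideas, and we include direct proofs. Section 2 uses a real variant of Rantzer's proof of the Kalman–Yakubovich–Popov lemma [19]; a general theory of such rank-one decompositions is in [5].

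The main new contribution is the hardness half of the classification. To our knowledge, no fixed number of constraints and no fixed block pattern was known to be as hard as SDF. The proof draws on three known ideas: repeated squaring in semidefinite programs [17,18], the wildness of three projections two of which are mutually orthogonal [15], and the linearization of words in unitary operators [16].

Section 2 solves Problem I for three constraints, and Section 3 solves Problem II for tame patterns. Section 4 treats all remaining cases. Section 5 gives an algorithm and an example.

## 2. The solution of Problem I for three constraints

We need three standard facts. The first is semidefinite duality for a strictly feasible pair of programs [22].

**Lemma 1.** *If $\mathcal L\subset\mathbb S^n$ is a subspace containing $I$, and $C\in\mathbb S^n$, then*
$$\max_{A\in C+\mathcal L^\perp}\lambda_{\min}(A)=\min\{\operatorname{tr}(C\Theta):\ \Theta\in\mathcal L,\ \Theta\succeq0,\ \operatorname{tr}\Theta=1\},$$
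*and both extrema are attained.*

**Lemma 2.** *Positive semidefinite forms on subspaces $U,U'\subset\mathbb R^n$ that agree on $U\cap U'$ have a common positive semidefinite extension to $\mathbb R^n$.*

**Proof.** Write the forms as $|f(x)|^2$ and $|g(x)|^2$ with $f,g$ linear. On $U\cap U'$ the rule $f(x)\mapsto g(x)$ defines an isometry. We may therefore embed the two target spaces in one Euclidean space so that $f=g$ on $U\cap U'$. Then $f$ and $g$ have a common linear extension to $\mathbb R^n$. $\square$

**Lemma 3.** *Let $M(t)$ and $M_0(t)\succ0$ be symmetric matrix polynomials of degree at most two, with rational coefficients of total size $\ell$. Suppose that*
$$\lambda_*=\sup\{\lambda:\ M(t)\succeq\lambda M_0(t)\text{ for all }t\in\mathbb R\}$$
*is finite. Then its sign can be found in polynomial time, and either $\lambda_*=0$ or $|\lambda_*|\ge2^{-\ell^{O(1)}}$.*

**Proof.** The matrix inequality holds exactly when all coefficients of $\det(zI+M(t)-\lambda M_0(t))$, as a polynomial in $z$, are nonnegative. These polynomials in $(t,\lambda)$ can be computed by interpolation. Quantifier elimination in a fixed number of variables takes polynomial time [3]. It describes $(-\infty,\lambda_*]$ by integer polynomials of polynomial size, and $\lambda_*$ is a root of a nonzero one. Root isolation and Cauchy's root bound finish the proof. $\square$

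Let $k=3$; for smaller $k$, repeat an equation. Assume that (1) has a symmetric solution $C$, which is a question of linear algebra. Put $U_i=\mathcal R(X_i)$. The symmetric solutions are the forms that agree with $C$ on each $U_i$. For $\{i,j,l\}=\{1,2,3\}$ define
$$U_{ij}=U_i\cap U_j,\qquad W_i=U_i\cap(U_j+U_l),\qquad W=W_1+W_2+W_3.$$
Note that $W\subset U_i+U_j$ whenever $i\ne j$.

Choose matrices $D,Y,Z$, possibly with no columns, as follows:

- the columns of $D$ are a basis of $U_{12}+U_{13}+U_{23}$;
- the columns of $Y$ are a basis of a complement of $U_{12}+U_{13}$ in $W_1$;
- $\mathcal R(Z)\subset U_2$ and $\mathcal R(Y+Z)\subset U_3$.

The last choice is possible because $W_1\subset U_2+U_3$. All these columns lie in $W$. We claim that they form a basis of $W$, and that
$$W_1\subset\mathcal R[D,Y],\qquad W_2\subset\mathcal R[D,Z],\qquad W_3\subset\mathcal R[D,Y+Z]. \tag{3}$$

Suppose that $d_{12}+d_{13}+d_{23}+Ya+Zb=0$ with $d_{ij}\in U_{ij}$. Then $d_{13}+Ya\in U_{12}$, so $a=0$. Next $d_{12}+Zb\in U_3$, so
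$$Yb-d_{12}=(Y+Z)b-(d_{12}+Zb)\in U_{13}.$$
Hence $b=0$, which proves independence.

Now consider a relation $u_1+u_2=u_3$ with $u_i\in U_i$. Every element of $W_i$ occurs as $u_i$ in such a relation. Write $u_1=d_{12}+d_{13}+Ya$. Then
$$u_2+d_{12}-Za=u_3-d_{13}-(Y+Z)a\in U_{23}.$$
This gives (3) and completes the proof of the claim.

Consider the closed set
$$\Gamma=U_1\cup U_2\cup U_3\cup\bigcup_{c^2+s^2=1}\mathcal R[D,\ cY+sZ]. \tag{4}$$
Let $N$ be a symmetric form vanishing on each $U_i$. If $d\in U_{ij}$, then $d^TNw=0$ for all $w\in U_i+U_j$, and hence for all $w\in W$. Moreover
$$Y^TNY=Z^TNZ=Y^TNZ+Z^TNY=0.$$
So $N$ vanishes on $\Gamma$, and all solutions of (1) agree with $C$ on $\Gamma$.

Conversely, suppose that $C$ is nonnegative on $\Gamma$. We construct a semidefinite solution. Use the basis $[D,Y,Z]$ of $W$, and let $\mathcal L$ be the space of symmetric $3\times3$ block matrices whose $(2,3)$ block is symmetric. A semidefinite $\Theta\in\mathcal L$ can be written as
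$$\Theta=RR^T,\qquad R=\begin{bmatrix}R_0\\R_1\\R_2\end{bmatrix},\qquad R_1R_2^T=R_2R_1^T.$$
Let $\Pi$ be the projection onto $\mathcal R(R_1^T)$. By the last identity, the rule $R_1^Ta\mapsto\Pi R_2^Ta$ gives a well-defined symmetric operator on $\mathcal R(R_1^T)$.

Extend an orthonormal eigenbasis of this operator to an orthonormal basis of the whole space. Each basis vector $e$ satisfies either $R_2e=tR_1e$ for some real $t$, or $R_1e=0$. In both cases $Re$ is the coordinate vector of a point of $\Gamma$. Since $\Theta=\sum_e(Re)(Re)^T$, its inner product with the matrix of $C|_W$ is nonnegative.

By Lemma 1, $C|_W$ becomes semidefinite after adding an element of $\mathcal L^\perp$. Such an element consists of a skew-symmetric $(2,3)$ block and its transpose, so by (3) it vanishes on each $W_i$. We thus have a semidefinite form on $W$ that agrees with $C$ on each $W_i$. Finally,
$$W\cap U_1=W_1,\qquad (W+U_1)\cap U_2=W_2,\qquad (W+U_1+U_2)\cap U_3=W_3.$$
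Three applications of Lemma 2 attach $C|_{U_1}$, $C|_{U_2}$ and $C|_{U_3}$, and produce a semidefinite solution of (1).

Apply this conclusion to $C-\lambda I$ for real $\lambda$. Then use Lemma 3 on the subspaces $U_i$ and $\mathcal R[D,Y+tZ]$; the case $c=0$ in (4) follows by continuity. We obtain the first theorem.

**Theorem 1.** *Let $k\le3$, let $C$ be a symmetric solution of (1), and define $\Gamma$ by (4). Then the margin is attained, and*
$$\mu=\min\{x^TCx:\ x\in\Gamma,\ |x|=1\}. \tag{5}$$
*A semidefinite solution exists if and only if $\mu\ge0$, and a definite one if and only if $\mu>0$. For rational data of size $\ell$, both conditions are decidable in polynomial time, and $\mu=0$ or $|\mu|\ge2^{-\ell^{O(1)}}$.*

For the two constraints of [23], $\Gamma=U_1\cup U_2$. In that case a consistent system has a semidefinite solution as soon as $A_0\succeq0$ and $B\succeq0$.

## 3. The solution of Problem II for tame patterns

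Attach a vector $\xi_\alpha$ in a Euclidean space to each row index $\alpha$ of $C$. Call the family $\xi$ *admissible* if vectors in distinct nonadjacent blocks are orthogonal. Put
$$C(\xi)=\sum_{\alpha,\beta}c_{\alpha\beta}\langle\xi_\alpha,\xi_\beta\rangle .$$
Writing $\Theta$ in Lemma 1 as a Gram matrix shows that, for every $G$, the margin is attained and
$$\mu=\min\Big\{C(\xi):\ \xi\text{ admissible},\ \sum|\xi_\alpha|^2=1\Big\}. \tag{6}$$

Suppose first that $G$ is basic. After merging blocks, $C$ has block indices $0,\dots,4$, and only the blocks $(1,2)$, $(3,4)$ and their transposes are unspecified. Given an admissible family, let $P$ and $Q$ project onto the spans of its vectors in blocks $1$ and $3$. The vectors of blocks $2$ and $4$ lie in $\ker P$ and $\ker Q$.

By the two-subspace theorem [10], the space is an orthogonal sum of subspaces of dimension at most two that are invariant under $P$ and $Q$. The value $C(\xi)$ is the sum of its values on the components of $\xi$. After enlarging each one-dimensional summand to a plane, we may assume that $P$ and $Q$ have rank one on every summand.

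In suitable coordinates on such a plane, the vectors of blocks $1,2,3,4$ are multiples of $(1,0)$, $(0,1)$, $(c,s)$, $(-s,c)$, where $c^2+s^2=1$. Conversely, every family of this form is admissible. In terms of the two coordinates of block $0$ and the multipliers, $C(\xi)$ has the matrix
$$M(c,s)=\begin{bmatrix}
C_{00}&0&C_{01}&0&cC_{03}&-sC_{04}\\
0&C_{00}&0&C_{02}&sC_{03}&cC_{04}\\
C_{10}&0&C_{11}&0&cC_{13}&-sC_{14}\\
0&C_{20}&0&C_{22}&sC_{23}&cC_{24}\\
cC_{30}&sC_{30}&cC_{31}&sC_{32}&C_{33}&0\\
-sC_{40}&cC_{40}&-sC_{41}&cC_{42}&0&C_{44}
\end{bmatrix},$$
while $\sum|\xi_\alpha|^2$ has the identity matrix. Therefore
$$\mu=\min_{c^2+s^2=1}\lambda_{\min}(M(c,s)). \tag{7}$$
Lemma 3 applies after substituting $(c,s)=(1-t^2,2t)/(1+t^2)$ and multiplying by $1+t^2$.

By Lemma 2, the margin of a clique sum is the smaller of the margins of its two parts. A graph can be decomposed in polynomial time into induced subgraphs without clique separators [21]. If the graph is tame, each of these lies within one basic summand and so is basic. This establishes the next result.

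**Theorem 2.** *If $G$ is tame, the margin of Problem II is the least of the numbers (7) for its basic summands. For rational data of size $\ell$, its sign can be found in polynomial time, even when $G$ is part of the input, and $\mu=0$ or $|\mu|\ge2^{-\ell^{O(1)}}$.*

## 4. The remaining cases of Problems I and II

We first show that a graph which is not tame contains an obstruction from a short list. We then turn SDF into an inequality between lengths of vectors, express all comparisons of lengths through three reflections, and realize those reflections in each obstruction.

### 4.1. The obstructions

The following graphs will be called *obstructions*:

- **(a1)** vertices $1,2,3,1',2',3'$, with non-edges $11',22',33'$;
- **(a2)** the same, with the further non-edge $12$;
- **(a3)** vertices $0,1,2,3,3'$, with non-edges $01,02,12,33'$;
- **(b)** a cycle of length at least five;
- **(c1)** vertices $1,\dots,6$, with non-edges $12,23,34,45,56$;
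- **(c2)** the same, with the further non-edge $61$.

**Lemma 4.** *A graph that is not tame has an obstruction as an induced subgraph.*

**Proof.** Let $G$ be a counterexample with the fewest vertices. It has no clique separator and is not basic. A noncomplete chordal graph has a clique separator [7], so $G$ has an induced cycle of length four. Choose disjoint nonempty cliques $Q_1,\dots,Q_4$, with maximal union $Q$, such that $Q_i$ is completely joined to $Q_{i+1}$ and has no edge to $Q_{i+2}$. Indices are modulo $4$, and $q_i,q_i'$ denote vertices of $Q_i$.

We claim that a vertex $v\notin Q$ with two nonadjacent neighbours in $Q$, say $q_1$ and $q_3$, is joined to all of $Q$. Since (a3) is excluded, $v$ is completely joined to $Q_2$ or $Q_4$, say to $Q_2$. Suppose that $v$ misses some $q_4$.

If $v$ also misses some $q_1'$, the sequence $q_1,q_3,q_1',v,q_4,q_2$ gives (c1). Hence $v$ is completely joined to $Q_1$, and likewise to $Q_3$. If $v$ has a neighbour $q_4'$, the non-edges $vq_4$, $q_4q_2$, $q_2q_4'$, $q_1q_3$ give (a2). Otherwise $v$ can be added to $Q_2$, contrary to maximality. So $v$ is completely joined to $Q_2\cup Q_4$. The same argument with the two pairs exchanged proves the claim.

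The set $Q_0$ of vertices joined to all of $Q$ is a clique, since (a1) is excluded. Thus $Q\cup Q_0$ induces a basic graph, and the rest of $G$ has a component. The neighbourhood of this component is not a clique, since it would then be a clique separator.

Take a shortest path $x_1,\dots,x_h$ in the component whose ends have nonadjacent neighbours in $Q$, say $x_1\sim q_1$ and $x_h\sim q_3$. By the claim, $h\ge2$. By minimality, $q_1,x_1,\dots,x_h,q_3$ is an induced path.

Fix $q_2$ and $q_4$. Each has a neighbour among the $x_i$, since (b) is excluded. By minimality and symmetry, we may assume that the only such neighbour of $q_2$ is $x_1$, and that of $q_4$ is $x_h$. The induced cycle $q_2,x_1,\dots,x_h,q_3$ forces $h=2$. Now $q_1,q_3,x_1,q_4,q_2,x_2$ gives (c2), a contradiction. $\square$

### 4.2. From SDF to an inequality between lengths

We use the following consequence of the bounds of Basu and Roy [4].

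**Lemma 5.** *There is an absolute integer constant $\kappa$ with the following property. Let $S$ be the real solution set of a system of equations and weak inequalities of degree at most two, with rational coefficients and total size $\ell$. The ball of radius $2^{2^{\kappa\ell}}$ about the origin meets $S$ if $S\neq\emptyset$, and contains $S$ if $S$ is bounded.*

For a family $z=(z_i)$ of vectors in a Euclidean space of any dimension, write $|z|^2=\sum|z_i|^2$. A *length function* is an expression
$$\Psi(z)=\sum_{j=1}^m\big(|a_j(z)|-|b_j(z)|\big)^2-\frac12\sum_{i\in J}|z_i|^2, \tag{8}$$
where $a_j(z)$ and $b_j(z)$ are rational linear combinations of the $z_i$, and $J$ is a set of indices.

**Lemma 6.** *For each $L\ge1$ there are a length function $\Psi_L(x,y_0,\dots,y_{L-1})$ with $O(L)$ terms and a number $0<\varepsilon_L\le2^{-2^L}$ such that*
$$\min_y\Psi_L(x,y)=-\varepsilon_L|x|^2$$
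*in every space of dimension at least two. Moreover, $\Psi_L(0,y)>0$ for $y\ne0$.*

**Proof.** For two vectors $x,y$ put
$$f(x,y)=(|x+y|-|x|)^2+(|x-y|-|x|)^2 .$$
Let $|x|=1$ and $r=(1+|y|^2)^{1/2}$. The pair $(|x+y|,|x-y|)$ has Euclidean norm $\sqrt2\,r$. Hence $f(x,y)\ge2(r-1)^2$, with equality when $y\perp x$.

For $0<\varepsilon\le1$, the function $2(r-1)^2-\varepsilon(r^2-1)$ is smallest at $r=2/(2-\varepsilon)$. By homogeneity, and since $f(0,y)=2|y|^2$, it follows that
$$\min_y\big(f(x,y)-\varepsilon|y|^2\big)=-\frac{\varepsilon^2}{2-\varepsilon}\,|x|^2 . \tag{9}$$

Put $y_L=x$ and
$$\Psi_L=\sum_{l=1}^Lf(y_l,y_{l-1})-\tfrac12|y_0|^2 .$$
Minimizing successively over $y_0,y_1,\dots$ proves the first assertion, with $\varepsilon_0=1/2$ and $\varepsilon_l=\varepsilon_{l-1}^2/(2-\varepsilon_{l-1})$. If $x=0$ and $l$ is the largest index with $y_l\neq0$, then $\Psi_L\ge(2-\varepsilon_l)|y_l|^2>0$. $\square$

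**Lemma 7.** *From an instance of SDF one can construct in polynomial time a length function $\Psi$ with the following properties. If the instance is feasible, $\Psi$ takes a negative value. If it is infeasible, $\Psi(z)>0$ for every nonzero family $z$.*

**Proof.** *Step 1: homogenization.* Apply Lemma 5 to the equations $F_0+\sum y_iF_i=RR^T$. This gives a polynomially bounded $N\ge1$ such that a feasible instance has a solution with all $|y_i|\le2^{2^N}$. In the variables $t,y,\eta_0,\dots,\eta_N$, impose
$$\eta_NF_0+\sum y_iF_i\succeq0,\qquad t\pm y_i\ge0,\qquad t\ge\eta_l,\qquad 2\eta_0\ge t,$$
$$\begin{bmatrix}\eta_{l+1}&\eta_l\\\eta_l&t\end{bmatrix}\succeq0\qquad(0\le l<N).$$
These conditions imply $t\ge0$, and $t=0$ forces all variables to vanish. If $t>0$, then $\eta_N>0$ and $y/\eta_N$ solves the instance. Conversely, a solution obeying the bound, multiplied by $2^{-2^N}$, satisfies the conditions with $t=1$ and $\eta_l=2^{-2^l}$.

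Collect the conditions in one block diagonal matrix, of order $e$ say. We obtain a rational subspace $\mathcal M\subset\mathbb S^e$ that contains a nonzero semidefinite matrix exactly when the instance is feasible.

*Step 2: equalities of lengths.* Describe $\mathcal M$ by rational equations $\operatorname{tr}(K\Theta)=0$, and let $\Theta$ be the Gram matrix of $x_1,\dots,x_e$. Each equation becomes
$$\sum_\alpha|p_\alpha^+|^2=\sum_\alpha|p_\alpha^-|^2,\qquad p_\alpha^\pm=x_\alpha\pm\sum_\beta K_{\alpha\beta}x_\beta .$$
For each equation introduce new vectors $u^\pm_\alpha$, with partial sums $v_\alpha^\pm=u_1^\pm+\dots+u_\alpha^\pm$. Replace the equation by
$$|u_\alpha^\pm|=|p_\alpha^\pm|,\qquad |v_{\alpha-1}^\pm+u_\alpha^\pm|=|v_{\alpha-1}^\pm-u_\alpha^\pm|\quad(\alpha\ge2),\qquad |v_e^+|=|v_e^-| .$$
By Pythagoras' theorem these conditions imply the equation. If the equation holds, they can be met by mutually orthogonal vectors in a larger space. All the new vectors vanish when $x_1,\dots,x_e$ do.

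Let $x=(x_1,\dots,x_\nu)$ now list the old and new vectors. Let $\Phi(x)$ be the sum of the squared differences between the two sides of all these conditions. The instance is feasible exactly when $\Phi$ vanishes at a nonzero family.

*Step 3: a gap.* Suppose that the instance is infeasible. Any $\nu$ vectors can be placed isometrically in $\mathbb R^\nu$, and there the set $\{\Phi\le1\}$ is bounded. It has a quadratic description once the lengths are introduced as nonnegative variables. Lemma 5 and homogeneity give
$$\Phi(x)\ge2^{-2^{N'}}|x|^2,$$
where $N'$ is polynomially bounded and is computed from the size of that description alone.

With $L=N'+1$ and separate auxiliary families $y^{(i)}$, put
$$\Psi=\Phi(x)+\sum_{i=1}^\nu\Psi_L(x_i,y^{(i)}).$$
Its minimum over the auxiliary vectors is $\Phi(x)-\varepsilon_L|x|^2$. In the feasible case this is negative for some $x$. In the infeasible case it is positive for all $x\neq0$, and the last assertion of Lemma 6 covers $x=0$. $\square$

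### 4.3. Three reflections

Given projections $P_1,P_2,P_3$, define
$$s_i=I-2P_i,\qquad \rho=s_1s_2s_3,\qquad t_j=\rho^{-j}s_1\rho^{\,j},\qquad g_j=t_j\,t_{j+m}. \tag{10}$$
For $1\le j\le m$, the operator $g_j$ is a word of length at most $18m+2$ in $s_1,s_2,s_3$. The next lemma says that these words can imitate any $m$ reflections.

**Lemma 8.** *Let $\Pi_1,\dots,\Pi_m$ be projections on a Euclidean space $\mathcal E$. There are a Euclidean space $H\supset\mathcal E$ and projections $P_1,P_2,P_3$ on $H$, with $P_1P_2=0$, such that $g_jx=(I-2\Pi_j)x$ for all $x\in\mathcal E$ and $1\le j\le m$.*

**Proof.** Extend an orthonormal basis $e_0,\dots,e_{2m-1}$ of $\mathbb R^{2m}$ to all integer indices by $e_{i+2m}=-e_i$, and put $\Pi_{i+m}=\Pi_i$. On $K=\mathcal E\otimes\mathbb R^{2m}$ define
$$S(x\otimes e_i)=x\otimes e_{i+1},\qquad \Pi(x\otimes e_i)=\Pi_ix\otimes e_i .$$
Let $H=K\oplus K$, and identify $x\in\mathcal E$ with $(x\otimes e_0,0)$.

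Let $P_1$ and $P_2$ project onto the vectors $(u,-u)$ with $u\in\mathcal R(\Pi)$ and $u\in\ker\Pi$, respectively. Define $P_3$ through the symmetric involution $s_3(u,v)=(S^{-1}v,Su)$. Then $s_1s_2(u,v)=(v,u)$, so $\rho(u,v)=(Su,S^{-1}v)$.

The map $s_1$ fixes pairs from $\ker\Pi$ and interchanges the components of pairs from $\mathcal R(\Pi)$. Hence $t_j$ and $t_{j+m}$ fix every $x\in\ker\Pi_j$. For $x\in\mathcal R(\Pi_j)$,
$$t_{j+m}(x\otimes e_0,0)=(0,x\otimes e_{2j+2m})=-(0,x\otimes e_{2j}),$$
$$t_j(0,x\otimes e_{2j})=(x\otimes e_0,0).$$
Thus $g_jx=-x$. $\square$

In each obstruction we mark three vertices $(v_1,v_2,v_3)$. They are $(1,2,3)$ in the cases (a), $(1,h-1,h)$ in the cycle $1,\dots,h$, and $(2,3,5)$ in the cases (c). Let $T_i$ be the set of vertices distinct from and nonadjacent to $v_i$.

A *full system* is a family of subspaces $H_v$ of a Euclidean space such that $H_u\perp H_v$ for every non-edge $uv$, and
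$$\sum_{u\in T_i}H_u=H_{v_i}^\perp,\qquad i=1,2,3. \tag{11}$$
Its *triple* consists of the projections onto $H_{v_1},H_{v_2},H_{v_3}$.

**Lemma 9.** *Fix an obstruction. Every triple of projections $P_1,P_2,P_3$ with $P_1P_2=0$ is an orthogonal direct summand of a limit of triples of full systems.*

**Proof.** In the cases (a), take $H_i=\mathcal R(P_i)$, $H_{i'}=\ker P_i$ and $H_0=\ker(P_1+P_2)$, as needed.

For a cycle of length $h\ge5$, let $d$ be the dimension of the given space. Add a summand of dimension $(h-3)d\ge2d$. Extend the projections to it so that all three have rank $d$ and still $P_1P_2=0$. Identify the enlarged space with $(\mathbb R^d)^{h-2}$ so that $H_1=\mathcal R(P_1)$ is the first factor and $H_{h-1}=\mathcal R(P_2)$ is the last.

An arbitrarily small perturbation of $\mathcal R(P_3)$ has the form
$$H_h=\{(L_1u,\dots,L_{h-2}u):u\in\mathbb R^d\}$$
with all $L_i$ invertible. For $2\le i\le h-2$, let $H_i$ consist of the vectors with $L_{i-1}^{-T}u$ in position $i-1$, with $-L_i^{-T}u$ in position $i$, and with zeros elsewhere.

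These subspaces are orthogonal to $H_h$. The other required orthogonalities hold because the supports are disjoint. Each of the sums
$$H_3+\dots+H_{h-1},\qquad H_1+\dots+H_{h-3},\qquad H_2+\dots+H_{h-2}$$
has dimension $(h-3)d$, by its triangular form. This proves (11).

For the cases (c), take the system just constructed with $h=5$, and put $H'=\{(0,L_2u,L_3u):u\in\mathbb R^d\}$. Assign to the vertices $1,\dots,6$ the subspaces
$$H',\ H_1,\ H_4,\ H_2,\ H_5,\ H_3 .$$
Cyclically consecutive subspaces in this list are orthogonal. Also $H'+H_4=H_1^\perp$, $H_1+H_2=H_4^\perp$ and $H_2+H_3=H_5^\perp$, which is (11). $\square$

### 4.4. The partial matrix

Fix an obstruction and a length function (8). We build $C$ as a quadratic form in variables $\xi_\alpha$, each assigned to a vertex. A *free vector* will mean a sum of new variables, one at each vertex of $\{v_3\}\cup T_3$.

Represent each $z_i$ by a free vector. For each $j$, write the word $g_j$ in (10) as $s_{i_1}\cdots s_{i_\ell}$. Put $w_0=a_j(z)$ and $w_\ell=b_j(z)$, and introduce free vectors $w_1,\dots,w_{\ell-1}$. For $1\le r\le\ell$, let $\sigma_r$ be a new variable at $v_{i_r}$, and let $\tau_r$ be a sum of new variables, one at each vertex of $T_{i_r}$. Set
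$$\Delta_j=\ell\sum_{r=1}^\ell\Big(|w_{r-1}-w_r-\sigma_r|^2+|w_{r-1}+w_r-\tau_r|^2\Big),$$
$$C(\xi)=\sum_{j=1}^m\Delta_j-\frac12\sum_{i\in J}|z_i|^2. \tag{12}$$
This defines a rational symmetric block matrix $C$ in polynomial time. We compare $C$ with $\Psi$ in both directions.

Let $\xi$ be admissible, and let $P_i$ project onto the span of its vectors at $v_i$. Then $\sigma_r\in\mathcal R(P_{i_r})$ and $\tau_r\in\ker P_{i_r}$. For any projection $P$,
$$|w-(I-2P)w'|^2=|(I-P)(w-w')|^2+|P(w+w')|^2. \tag{13}$$
Since the $s_i$ are isometries, the triangle and Cauchy–Schwarz inequalities give
$$\Delta_j\ \ge\ \ell\sum_r|w_{r-1}-s_{i_r}w_r|^2\ \ge\ |a_j-g_jb_j|^2\ \ge\ (|a_j|-|b_j|)^2. \tag{14}$$
Consequently
$$C(\xi)\ge\Psi(z)\qquad\text{for every admissible }\xi. \tag{15}$$

Now suppose that $\Psi(z)<0$ for some family $z$. For each $j$ choose a Householder reflection, or the identity, $I-2\Pi_j$, such that
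$$|a_j-(I-2\Pi_j)b_j|=\big||a_j|-|b_j|\big| .$$
By Lemmas 8 and 9 and continuity, there is a full system in a larger space whose triple satisfies
$$\sum_j|a_j-g_jb_j|^2-\frac12\sum_{i\in J}|z_i|^2<0. \tag{16}$$
For this triple choose
$$w_r=(s_{i_1}\cdots s_{i_r})^{-1}\Big(a_j+\frac r\ell\,(g_jb_j-a_j)\Big),$$
$$\sigma_r=P_{i_r}(w_{r-1}-w_r),\qquad \tau_r=(I-P_{i_r})(w_{r-1}+w_r).$$
By (11), the free vectors and the $\tau_r$ split into components in the required subspaces $H_v$. These components and the $\sigma_r$ form an admissible family $\xi$. By (13), $\Delta_j=|a_j-g_jb_j|^2$, so $C(\xi)<0$ by (16).

In view of (6), we have shown that
$$\mu<0\quad\Longleftrightarrow\quad\Psi\text{ takes a negative value}. \tag{17}$$

We draw three conclusions.

First, take $\Psi$ from Lemma 7. Then $\mu<0$ exactly when the SDF instance is feasible.

Second, suppose in addition that the obstruction is (a1) and that the instance is infeasible. If $\xi$ is admissible and $C(\xi)\le0$, then $z=0$ by (15). Hence every $\Delta_j$ vanishes. By (14) all $w_r$ vanish, and then so do all $\sigma_r$ and $\tau_r$. In (a1), each $\tau_r$ is a single variable and each free vector is a sum of two orthogonal ones. Thus $\xi=0$, and (6) gives $\mu>0$.

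Third, take $\Psi=\Psi_L$ from Lemma 6. Then $\mu<0$ by (17). The free vector $x$ is a sum of at most $|V|$ variables, so (15) gives
$$C(\xi)\ge-\varepsilon_L|x|^2\ge-|V|\,2^{-2^L}\sum|\xi_\alpha|^2 .$$

By Lemma 4, the first and third conclusions pass to every graph that is not tame: leave the blocks outside an obstruction empty. Since Problem II is itself an instance of SDF, the classification is complete.

**Theorem 3.** *Let $G=(V,E)$ be a fixed graph that is not tame.*

1. *There is a polynomial-time map from instances of SDF to instances of Problem II for $G$, under which the SDF instance is feasible if and only if $\mu<0$. Hence each of the two problems can be solved in polynomial time with one call to the other.*
2. *If $G$ is (a1), infeasible instances are mapped to instances with $\mu>0$.*
3. *For each $L\ge1$ there is a rational instance, of size polynomial in $L$, with $-|V|\,2^{-2^L}\le\mu<0$.*

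We return to Problem I. Label the six vertices of (a1) by the two-element subsets of $\{1,2,3,4\}$, so that the non-edges are the complementary pairs. Let $J_i$ consist of the row indices in the three blocks whose labels contain $i$. An entry is prescribed by (2) exactly when it lies in some $J_i\times J_i$. Thus (2) prescribes four principal submatrices, and after a permutation the first is a leading one.

In the other direction, the definite version of Problem I reduces to SDF through the system $X_i^TAX_i=tB_i$, $A\succeq I$, $t\ge1$. Repeating a constraint when $k>4$, we obtain the last theorem.

**Theorem 4.** *For every fixed $k\ge4$, the semidefinite and definite versions of Problem I are polynomial-time equivalent to SDF. This remains true when the constraints are $A([1,r])=A_0$ and three further prescribed principal submatrices, and it is promised that there is either a definite solution or no semidefinite solution.*

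**Remark.** By Theorem 3(3), the margin for four constraints, or for a pattern that is not tame, cannot in general be a minimum of numbers $\lambda_*$ as in Lemma 3 with matrices of polynomial size. So formulas like (5) and (7) do not exist in these cases, and this conclusion needs no complexity assumption. The pattern (a1) also shows that a linear matrix inequality with three unstructured matrix unknowns is as hard as a general one, whereas a single such unknown can be eliminated [8]. We have not classified the *definite* version of Problem II. In particular, we leave it open for block cycles of length at least five.

## 5. An algorithm and an example

Theorem 1 gives the following exact test for one submatrix constraint and up to two orthogonality conditions.

**Algorithm 1.**

1. Put $X_1=[I_r,0]^T$ and $B_1=A_0$.
2. Find a symmetric solution $C$ of (1), and stop if there is none.
3. Compute bases of the $U_i$ and the matrices $D,Y,Z$ of Section 2.
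4. Form $M(t)=[D,Y+tZ]^TC[D,Y+tZ]$ and $M_0(t)=[D,Y+tZ]^T[D,Y+tZ]$.
5. Apply Lemma 3 to this pair and to the restrictions of $(C,I)$ to the $U_i$, to find the sign of (5).

**Example 1.** Let $n=4$, $r=2$, $A_0=I_2$, and
$$X_2=\begin{bmatrix}0\\I_2\end{bmatrix},\quad B_2=\begin{bmatrix}4&0\\0&9\end{bmatrix},\qquad X_3=\begin{bmatrix}I_2\\I_2\end{bmatrix},\quad B_3=\begin{bmatrix}5&\gamma\\\gamma&10\end{bmatrix}.$$
Here $D$ is empty, $Y=X_1$ and $Z=X_2$, so
$$M(t)=\begin{bmatrix}1+4t^2&\gamma t\\\gamma t&1+9t^2\end{bmatrix},\qquad \det M(t)=(1-6t^2)^2+(25-\gamma^2)t^2 .$$
A semidefinite solution exists exactly when $|\gamma|\le5$, and a definite one exactly when $|\gamma|<5$. This can be checked on the general symmetric solution
$$A(\alpha)=\begin{bmatrix}1&0&0&\alpha\\0&1&\gamma-\alpha&0\\0&\gamma-\alpha&4&0\\\alpha&0&0&9\end{bmatrix},$$
which is semidefinite exactly when $|\alpha|\le3$ and $|\gamma-\alpha|\le2$.

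For $\gamma=6$ the equations are consistent and all three right-hand sides are definite, yet no semidefinite solution exists. For $\gamma=9/2$ the solution nearest to $\operatorname{diag}(1,1,4,9)$ in the Frobenius norm is $A(9/4)$. It is indefinite, although $A(11/4)\succ0$.
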